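# Frugal Training without Enumeration: The Computational Cost of Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

Tuning an algorithm for speed requires running it, and these runs can cost more than the tuning saves. For infinite parameter spaces, existing methods with guarantees either sample parameters at random, which can miss every good one, or enumerate the regions on which performance is constant, which can take exponential time. We determine, problem by problem, how much running is needed. We define the *certificate cost* $\Phi$ of a problem as the cost of the cheapest collection of partial runs that rules out its slow parameters. We give an algorithm that, without knowing this collection, finds a $(1+\epsilon)$-approximately optimal parameter in a $d$-dimensional space at $\tilde O(d/\epsilon^2)$ times the sum of $\Phi$ and the cost of examining one good parameter. Conversely, $\Phi$ yields a lower bound even for procedures designed for the problem at hand, and the factor $d/\epsilon^2$ cannot be improved. Our algorithm can be exponentially cheaper than both sampling and enumeration.

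## 1 Introduction

The running time of a combinatorial solver can change by orders of magnitude with its parameters. When similar instances must be solved repeatedly, it is natural to learn good parameters from samples. The scarce resource in this learning problem is computation, since the learner discovers that a parameter is slow only by waiting for it.

One body of theory controls this waiting for finitely many configurations by cutting runs short (Kleinberg et al., 2017, 2019; Weisz et al., 2018, 2019). It handles infinite spaces by sampling configurations, so it competes with a quantile and not with the optimum (Weisz et al., 2020; Graham and Leyton-Brown, 2024). A second body of theory competes with the optimum, using the fact that a solver's behavior on one instance is often a piecewise constant function of its parameters (Gupta and Roughgarden, 2017; Balcan et al., 2017, 2018). Its learning algorithms list the pieces (Balcan et al., 2020b, 2024).

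Balcan, Sandholm, and Vitercik (2020a) connected the two. Their algorithm lists the pieces of the loss under a growing cap and returns a finite set containing a nearly optimal parameter. They bound its rounds, samples, and output size, but every round still requires a full list of pieces. Whether learning can avoid such exhaustive search was already asked by Gupta and Roughgarden (2017). It cannot always be cheap, since tuning even one parameter can be NP-hard (Sharma, 2026). We therefore ask: *how much computation does a given configuration problem require, and can one algorithm come close to that amount on every problem?*

We answer both questions in the execution-tree model that underlies the enumeration methods. Parameters that have made the same decisions so far share a run, so one solver step can give evidence against infinitely many of them. A *certificate* is a collection of partial runs that exposes every slow parameter. We show that finding a good parameter costs little more than the cheapest certificate.

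The difficulty is that the certificate lies in parts of the trees that the learner has not seen. Nor is there a useful prior on parameters, because the good ones may occupy an arbitrarily small region. Our algorithm solves a zero-sum game between the runs it could advance and the parameters it has not ruled out. If the game's value is high, it advances a random run, which makes progress on each of those parameters in expectation. If the value is low, the opponent's strategy is a distribution over parameters on which no cheap certificate could make much progress. A cheap certificate does make progress on slow parameters, so a draw from that distribution is probably good.

In the following summary, $OPT$ is the optimal expected running time, with a tail of probability $\Theta(\delta)$ capped as in earlier work.

**Theorem 1.1 (Informal).** *Let $\Phi$ be the certificate cost of a problem with $d$ parameters.*

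1. *Our algorithm finds a nearly optimal parameter using $\tilde O\big(\frac{d}{\epsilon^2}(\Phi+\frac{OPT}{\delta})\big)$ solver steps. It knows neither $\Phi$ nor $OPT$.*
2. *Reliably ruling out the slow parameters takes $\Omega(\Phi)$ steps. Finding a nearly optimal parameter, at tolerances tighter by constant factors, takes $\Omega(\Phi)-O(OPT/\delta)$ steps, even if the problem is known up to a relocation of its optimum.*
3. *The factor $d/\epsilon^2$ in Part 1 is necessary.*
4. *On a fixed training set with bounded branching, an exact minimizer can be found at a logarithmic factor more than the shortest proof of its optimality, whatever the dimension.*

As in the literature on finite configuration spaces, we count the solver's steps and not the learner's bookkeeping. Our bookkeeping consists of linear programs whose size is polynomial for fixed $d$.

## 2 Problem definition

There is a parameter space $\mathcal P$ and an unknown distribution $\Gamma$ over a countable set of instances. Each instance $j$ has an *execution tree*, which is rooted, finitely branching, and possibly infinite. A node $v$ represents one solver step. Its *cell* $C_v\subseteq\mathcal P$ is the set of parameters whose run reaches that step. The root has cell $\mathcal P$ and depth $|v|=1$. The cells of the children of $v$ are disjoint subsets of $C_v$, and the remaining parameters in $C_v$ halt at $v$. We allow empty cells. The loss $\ell(\rho,j)\in\{1,2,\dots,\infty\}$ is the number of nodes whose cells contain $\rho$.

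A *procedure* may draw instances from $\Gamma$, and each draw makes a new root *open*. At unit cost it may *expand* an open node. This reveals the cells of the node's children, which become open in its place. Thus runs can be paused and forked. If they must instead be replayed from the start, the cost is at most squared.

A *prefix* of a tree is a finite, possibly empty, set of nodes closed under taking parents.

**Definition 2.1 (Regularity).** A problem is *$(d,\Delta)$-regular*, where $d\ge1$ and $\Delta\ge2$, if for every $N\ge1$ and any prefixes with at most $N$ nodes in total, the cells of the children of these nodes split $\mathcal P$ into at most $(\Delta N)^d$ regions.

Uncapped expected running time cannot be optimized from finitely many samples, so we use the quantile caps of Weisz et al. (2018, 2019). For a random variable $Y\in\{1,2,\dots,\infty\}$, let $p_s=\Pr[Y\ge s]$ and $t_\gamma(Y)=\sup\{s:p_s\ge\gamma\}$. Define
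$$R_\gamma(Y)=\mathbb E\min\{Y,t_\gamma(Y)\}=\sum_{s\ge1}p_s\mathbf 1\{p_s\ge\gamma\}.$$
This quantity is nondecreasing in $Y$ and nonincreasing in $\gamma$. Write $R_\gamma(\rho)$ for its value at $Y=\ell(\rho,j)$, where $j\sim\Gamma$. A parameter is *$(\epsilon,\delta)$-optimal* if its value of $R_\delta$ is at most $(1+\epsilon)\inf_\rho R_{\delta/2}(\rho)$.

Fix $\epsilon,\delta,\zeta\in(0,1)$ and assume that $OPT:=\inf_\rho R_{\delta/4}(\rho)$ is finite. Our goal is the end-to-end guarantee of Balcan et al. (2020a): with probability $1-\zeta$, return $\hat\rho$ such that
$$R_\delta(\hat\rho)\le(1+\epsilon)\,OPT.\tag{1}$$
The notation $\tilde O$ hides factors polylogarithmic in $d,\Delta,\Phi,OPT,1/\epsilon,1/\delta$, and $1/\zeta$.

### 2.1 Example applications

Suppose each step depends on $\rho\in\mathbb R^d$ only through the signs of at most $g$ polynomials of degree at most $k$, which may depend on the solver's state. Any $N$ such polynomials have at most $(8ekN)^d$ sign patterns (Warren's bound; see Goldberg and Jerrum, 1995). The problem is therefore $(d,8ekg)$-regular.

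**Tree search.** Consider branch-and-bound on $n$ variables, branching according to a weighted sum of $d$ arbitrary scoring rules (Balcan et al., 2018). A step processes one search node and makes at most $n^2$ linear comparisons. The loss is the size of the search tree, and $\Delta=O(n^2)$.

**Clustering.** Consider linkage on $n$ points using a weighted sum of $d$ merge functions (Balcan et al., 2020b), stopped once the clustering is acceptable. A step is one merge, and $\Delta=O(n^4)$.

## 3 Certificates for infinite parameter spaces

We start with a fixed training set, where the main idea is easiest to see. Let $L(\rho)=\sum_{i=1}^m\ell(\rho,j_i)$ and $L^*=\min_\rho L(\rho)<\infty$. Let $W^*$ be the smallest total size of prefixes of the $m$ trees such that every parameter lies in at least $L^*$ of their cells. Note that $W^*\ge L^*$.

If nodes have at most $\kappa$ children, any set of expansions proving that the minimum equals $L^*$ has size at least $W^*/(\kappa+1)$. Indeed, it must include the roots. Moreover, a parameter lying in fewer than $L^*$ of the revealed cells might halt at its open nodes and beat $L^*$.

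**Theorem 3.1.** *There is a procedure that, for any parameter space and any trees, returns an exact minimizer of $L$ after $O(W^*\log(2W^*/\zeta))$ expansions with probability at least $1-\zeta$.*

*Proof.* Let $g(\rho)$ count the expanded nodes whose cells contain $\rho$. For a subprobability distribution $q$ on open nodes, let $q(\rho)=\sum_{v:\rho\in C_v}q(v)$.

The procedure runs phases $W=1,2,4,\dots$, each with $\lceil W\ln(2W^2/\zeta)\rceil$ rounds. In a round, it chooses $q$ to maximize
$$h=\min_\rho\{g(\rho)+Wq(\rho)\}$$
and expands node $v$ with probability $q(v)$. After a phase, let $\hat\rho$ be the best parameter whose runs have all halted, if there is one. The procedure returns $\hat\rho$ if $L(\hat\rho)\le W$ and $L(\hat\rho)\le h$ for every round of the phase.

Fix a minimizer $\rho^*$. In a round with $h\ge L^*$, the nonnegative integer $L^*-g(\rho^*)$ shrinks in expectation by a factor $1-1/W$ or better. So in a phase with $W\ge L^*$, the probability that $h\ge L^*$ throughout and $\rho^*$ remains unfinished is at most $W\cdot\zeta/(2W^2)$. These probabilities sum to at most $\zeta$. Assume that none of these events occurs.

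If the procedure stops, then $W\ge L^*$ and $h\ge L^*$ throughout the last phase. Hence $\rho^*$ has finished, and the output is optimal.

Now suppose $W\ge W^*$, and take prefixes attaining $W^*$. For each of their unexpanded nodes, place mass $1/W$ on its open ancestor, which may be the node itself. An ancestor's cell contains its descendant's cell, so this choice of $q$ gives $h\ge L^*$. The procedure therefore stops by the end of the first such phase. ∎

For a distribution, a certificate must also account for sampling. A long run matters even when it is rare, so deep nodes must be examined on more instances.

Let $X=(X_j)$ assign a prefix to each instance. Expanding $X_j$ establishes the lower bound
$$\ell_X(\rho,j)=\min\big\{\ell(\rho,j),\ 1+|\{v\in X_j:\rho\in C_v\}|\big\}.$$

**Definition 3.2 (Certificate cost).** For $B\ge1$, a parameter $\rho$ is *$B$-slow* if $R_{2\delta/3}(\rho)>(1+\epsilon/2)B$. We call $X$ a *$B$-certificate* if $R_{\delta/3}(\ell_X(\rho,\cdot))\ge B$ for every $B$-slow $\rho$. The *cost* of $X$ at level $B$ is
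$$\mathbb E_{j\sim\Gamma}\sum_{v\in X_j}\Big(1+\frac{|v|}{B}\Big).$$
Let $\Phi(B)$ be the infimum of the costs of $B$-certificates, and let $\Phi=\sup\{\Phi(B):1\le B\le(1+\epsilon/4)OPT\}$.

A lower bound for one problem must exclude a procedure that has the answer written into its code. In best-arm identification, this is done by permuting the arms (see Chen et al., 2017). We use the following analogue.

**Definition 3.3 (Relocation).** A *relocation* of a problem restricts the parameter space and all cells to a subset $\mathcal P'$, and lets one parameter $\rho\in\mathcal P'$ halt earlier. That is, for some instances $j$, it deletes $\rho$ from all cells strictly below a node $v_j$ on the path of $\rho$.

Let $\mathcal N$ consist of the relocations in which $\inf_{\rho\in\mathcal P'}R_{\delta/3}(\rho)\le(1+\epsilon/4)OPT$. It includes the original problem. Consider the procedures that, on every member of $\mathcal N$, return an $(\epsilon/2,2\delta/3)$-optimal parameter with probability at least $9/10$. Let $V$ be the infimum of their worst-case expected costs over $\mathcal N$. These procedures may know $\Gamma$, all the original trees, and $\mathcal P'$.

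**Theorem 3.4.** *The following hold for every problem.*

1. *Suppose a procedure discards each $B$-slow parameter of this problem with probability at least $1/2$. Suppose also that on every relocation, it discards each parameter with $R_{\delta/3}(\rho)<B$ with probability at most $1/3$. Then its expected cost on this problem is at least $\Phi(B)/20$.*
2. *$\Phi\le200V+5\,OPT/\delta$.*

*Proof sketch.* The nodes that a procedure expands often, relative to their depth, form prefixes. If these prefixes fail to expose $\rho$, we can let $\rho$ halt just beyond them, and the procedure is unlikely to notice. The full proof is in Appendix C. ∎

## 4 Our main result: Algorithm for learning at the certificate cost

**High-level description of algorithm.** The core subroutine, Algorithm 1, receives a level $B\ge1$ and a guess $F\ge B/\delta$ for the certificate cost. It maintains estimates $\hat p_s(\rho)$ of $\Pr[\ell(\rho,j)\ge s]$, which grow as nodes are expanded. The *score* of a parameter is
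$$\Lambda(\rho)=\sum_{s=1}^H\hat p_s(\rho)\,\mathbf 1\{\hat p_s(\rho)\ge7\delta/24\}.$$
Depth $s$ is estimated from the first $m_s$ instances, where $m_s$ is roughly proportional to $s$.

The subroutine works in stages, each of which halves the gap between the scores and $B$. Between stages it drops about half of the instances and doubles the weight of the others. The remaining work shrinks with the gap, while the added noise stays small. It also drops the parameters whose scores are too *low*. This is safe because the game gives any fixed optimal parameter enough progress to keep up.

We use the following quantities, where $c_0$ is a sufficiently large absolute constant:
$$\eta=\epsilon/16,\qquad T=\lceil\log_2(64/\epsilon)\rceil,\qquad b_t=2^{-t}B,\qquad H=\lceil3B/\delta\rceil,$$
$$D=\lceil c_0d\ln(d\Delta F/\epsilon)\rceil,\qquad K=\lceil10^4T^24^TD\ln(eH)\rceil,\qquad m_s=\lceil Ks/B\rceil,$$
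$$M=m_H,\qquad\theta=\frac{B}{500TKF},\qquad N=\lceil10^4T^2KF\ln(eM)\rceil.$$

---

**Algorithm 1: $\mathrm{Propose}(B,F)$**

1. Draw $j_1,\dots,j_M$. Set $A_0=[M]$, $Q_0=\mathcal P$, $\hat p_1\equiv1$, and $\hat p_s\equiv0$ for $2\le s\le H$.
2. For each stage $t=0,\dots,T-1$:
   - Call $\rho$ *active* while $\rho\in Q_t$ and $\Lambda(\rho)<B-b_{t+1}$. Call a node $v$ of tree $i$ *available* while it is open, $i\in A_t$, and $|v|<H$. Its *weight* is $\omega(v)=2^t/i$.
   - Repeat the following $N$ times, or until no parameter is active:
     - If some distribution $q$ on available nodes satisfies $\sum_{v:\rho\in C_v}q(v)\omega(v)\ge\theta$ for every active $\rho$, then draw $v\sim q$ and expand it. Let $i$ be its tree and $s=|v|+1$. If $i\le m_s$, add $2^t/m_s$ to $\hat p_s$ on the cells of its children.
     - Otherwise, find a distribution $w$ on active parameters with $\omega(v)w(C_v)<\theta$ for every available $v$. **Return** a draw from $w$.
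   - Set $Q_{t+1}=\{\rho\in Q_t:\Lambda(\rho)\ge B-b_{t+1}\}$.
   - *Thinning:* form $A_{t+1}$ by keeping each element of $A_t$ independently with probability $1/2$.
3. **Return** $\bot$.

---

The revealed cells split $\mathcal P$ into finitely many regions, and the active set is a union of these regions. The minimax theorem therefore provides $w$ whenever $q$ does not exist. The game has at most $(\Delta TN)^d$ strategies on the parameter side.

Algorithm 2 searches over $B$ and $F$. It validates proposals with a single-parameter test, $\mathrm{Check}$, given by Lemma 4.3. Again $c_1$ is a sufficiently large absolute constant.

---

**Algorithm 2: Learning a nearly optimal parameter**

Let $B_k=(1+\eta)^k$. For $F=2,4,8,\dots$:

1. Set $\nu=\lceil c_1\ln(F/(\epsilon\zeta))\rceil$, $\mathit{lo}=-1$, $\mathit{hi}=\min\{k\ge0:B_k>\delta F\}$, and $\hat\rho=\bot$.
2. While $\mathit{hi}-\mathit{lo}>1$:
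   - Set $k=\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$ and make $\nu$ independent calls to $\mathrm{Propose}(B_k,F)$.
   - If at least half return $\bot$, set $\mathit{lo}=k$.
   - Otherwise, set $\mathit{hi}=k$ and run $\mathrm{Check}(\rho,B_k,\nu)$ on each returned $\rho$. Set $\hat\rho$ to an accepted parameter, or to $\bot$ if there is none.
3. If $\hat\rho\ne\bot$, **return** $\hat\rho$.

---

**Algorithm analysis.** Our main theorem bounds the total work of Algorithm 2.

**Theorem 4.1.** *On every $(d,\Delta)$-regular problem, with probability at least $1-\zeta$, Algorithm 2 returns a parameter satisfying (1), draws $\tilde O(d/(\epsilon^2\delta))$ instances, and makes*
$$\tilde O\left(\frac d{\epsilon^2}\Big(\Phi+\frac{OPT}\delta\Big)\right)$$
*expansions.*

Together with Theorem 3.4, this compares Algorithm 2 with procedures tailored to the problem.

**Corollary 4.2.** *With the same probability, Algorithm 2 makes $\tilde O\big(\frac d{\epsilon^2}(V+\frac{OPT}\delta)\big)$ expansions.*

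*Proof of Theorem 4.1.* We use Lemmas 4.3, 4.6, and 4.7 below. Round $F$ has $O(F/\epsilon)$ levels, of which it examines $O(\log(F/\epsilon))$. By Hoeffding's inequality and a union bound, the following hold at all examined levels, except with probability $\zeta/F$:

- If $B_k>(1+\eta)OPT$, fewer than half of the calls return $\bot$ (Lemma 4.7).
- If $\Phi(B_k)<F$, fewer than half return a $B_k$-slow parameter (Lemma 4.6).
- Every call to $\mathrm{Check}$ behaves as in Lemma 4.3.

The failure probabilities sum to at most $\zeta$ over all rounds. Assume there is no failure.

We always have $B_{\mathit{lo}}\le(1+\eta)OPT$. This holds for $\mathit{lo}=-1$ because $OPT\ge1$. Each binary search therefore ends with $B_{\mathit{hi}}\le(1+\eta)^2OPT$. Since $(1+\eta)^3\le1+\epsilon/4$, any output satisfies
$$R_\delta(\hat\rho)\le(1+\eta)(1+\epsilon/2)B_{\mathit{hi}}\le(1+\epsilon/4)(1+\epsilon/2)OPT\le(1+\epsilon)OPT.$$

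Now suppose $F>\Phi+2\,OPT/\delta$. The final level satisfies $B_{\mathit{hi}}\le(1+\epsilon/4)OPT\le\delta F$, so it was examined, and $\Phi(B_{\mathit{hi}})<F$. Fewer than half of its calls returned $\bot$, and fewer than half returned a slow parameter. Some call therefore returned a parameter that $\mathrm{Check}$ accepts, and the algorithm stops.

A call to $\mathrm{Propose}$ makes at most $TN=\tilde O(dF/\epsilon^2)$ expansions and draws $M=\tilde O(d/(\epsilon^2\delta))$ instances. A call to $\mathrm{Check}$ obeys the same bounds because $B_k\le\delta F$. Summing over the powers of two $F\le2(\Phi+2\,OPT/\delta)$ completes the proof. ∎

The test is a standard application of Chernoff bounds, given in Appendix B.

**Lemma 4.3.** *There is a test $\mathrm{Check}(\rho,B,\nu)$ that draws $n=O((\nu+\ln(B/\delta))/(\epsilon^2\delta))$ instances and makes $O(nB)$ expansions. With probability at least $1-e^{-\nu}$, it accepts if $\rho$ is not $B$-slow and rejects if $R_\delta(\rho)>(1+\eta)(1+\epsilon/2)B$.*

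To analyze $\mathrm{Propose}$, we track the evidence that has not yet been collected. Fix $\rho$ and an integer-valued function $Y$ with $1\le Y(j)\le\ell(\rho,j)$, allowing the value $\infty$. Let $p_s=\Pr[Y\ge s]$. During stage $t$, set $J_1=\emptyset$, and for $2\le s\le H$ set
$$J_s=\{i\in A_t:\ i\le m_s,\ Y(j_i)\ge s,\ \text{and the depth-}(s-1)\text{ node of }\rho\text{ in tree }i\text{ is unexpanded}\}.$$
Define the *pending mass* $r_s=2^t|J_s|/m_s$, and let $x_s=\hat p_s(\rho)+r_s$.

Initially, $x_s$ is the frequency of $\{Y\ge s\}$ among the first $m_s$ instances. An expansion that removes an index from $J_s$ moves its mass to $\hat p_s(\rho)$. So $x_s$ never decreases within a stage. If $Y=\ell(\rho,\cdot)$, it is constant within a stage.

**Definition 4.4 (Representative run).** Let $u_s=D/m_s$. A run is *lower-representative* for $(\rho,Y)$ if, for all $s\le H$ and $a\in(0,1]$:

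1. initially, $x_s\ge(1-a)p_s-u_s/a$; and
2. for each $t$, the thinning after stage $t$, if reached, changes $r_s$ by at most $ar_s+2^tu_s/a$ in absolute value.

It is *upper-representative* if the same holds with Condition 1 replaced by $x_s\le(1+a)p_s+u_s/a$.

**Lemma 4.5.** *If $X$ has cost less than $F$, then with probability at least $9/10$ the run is lower-representative for $(\rho,\ell_X(\rho,\cdot))$ simultaneously for all $\rho$. For any fixed $\rho$, with probability at least $9/10$ it is upper-representative for $(\rho,\ell(\rho,\cdot))$.*

The proof is in Appendix B. Its union bound involves only the certificate and the expanded nodes, so the size of the full partition never enters.

We record two consequences. Let $b=b_T\le\eta B/4$. The choice of $K$ gives
$$U:=\sum_{s\le H}u_s\le\frac{DB\ln(eH)}K\le\frac b{10^4T^22^T}.$$

First, take $a=1/(32T)$ and set $\lambda_s=32T2^Tu_s$, so that $\sum_s\lambda_s\le b/300$. At most $T-1$ thinnings precede any stage, and $r_s\le x_s$. The additive errors from Definition 4.4 total at most $\lambda_s/2$. Since $(1-a)^T\ge31/32$ and $(1+a)^T\le17/16$, throughout every stage we have
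$$x_s\ge\tfrac{31}{32}p_s-\lambda_s\quad\text{or}\quad x_s\le\tfrac{17}{16}p_s+\lambda_s\tag{2}$$
in lower- and upper-representative runs, respectively.

Second, for finer estimates set $a_t=2^{t-T}/(100T)$ and $\xi=b/(100T)$. Then
$$a_tb_t=\xi,\qquad2^tU/a_t\le\xi,\qquad2T\xi=b/50.\tag{3}$$

**Quality of Algorithm 1's output.**

**Lemma 4.6.** *If $\Phi(B)<F$, then $\mathrm{Propose}(B,F)$ returns a $B$-slow parameter with probability at most $1/5$.*

*Proof.* Fix a $B$-certificate $X$ of cost less than $F$, and suppose the run is lower-representative as in Lemma 4.5. We first show that whenever a $B$-slow parameter $\rho$ is active in stage $t$,
$$\sum_sr_s\ge b_{t+1}/12,\tag{4}$$
where $Y=\ell_X(\rho,\cdot)$.

Let $\tau=\min\{H,t_{\delta/3}(Y)\}$. Then $p_s\ge\delta/3$ for $s\le\tau$. Also $\sum_{s\le\tau}p_s\ge B$, because $X$ is a certificate and $H\delta/3\ge B$. Define
$$r=\sum_{s\le\tau}r_s,\qquad G=\sum_{s\le\tau}\hat p_s+\sum_{\tau<s\le H}\hat p_s\mathbf 1\{\hat p_s\ge7\delta/24\}.$$
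Then $G\ge\Lambda$, and $G+r$ never decreases within a stage.

We claim that $G+r\ge B-2(t+1)\xi$ throughout stage $t$, provided $\rho\in Q_t$. For $t=0$, this follows from Condition 1 with $a=a_0$ and from (3). If $\rho\in Q_{t+1}$, then $G\ge B-b_t$ at the end of stage $t$. Let $r'$ be the value of $r$ after the thinning. Condition 2 with $a=a_t$ gives
$$G+r'\ge(1-a_t)(G+r)+a_tG-\xi\ge B-2(t+1)\xi-a_tb_t-\xi=B-2(t+2)\xi.$$
This proves the claim. In particular, $G+r\ge B-b/50$.

If $s\le\tau$ and $\hat p_s<7\delta/24$, then (2) gives $r_s\ge\delta/32-\lambda_s$, and hence $\hat p_s\le10(r_s+\lambda_s)$. It follows that $G\le\Lambda+10r+b/30$. When $\rho$ is active,
$$B-b/50\le G+r<B-b_{t+1}+11r+b/30.$$
Since $b\le b_{t+1}$, this implies (4).

Next, let $Z_t$ be the set of pairs $(i,v')$ with $i\in A_t$, $v'\in X_{j_i}$, $|v'|<H$, and $i\le m_{|v'|+1}$. For this definition, continue the thinnings even if the algorithm has returned. Since $m_{|v'|+1}\le2K(1+|v'|/B)$, we have $\mathbb E|Z_t|\le2^{1-t}KF$.

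Suppose the algorithm returns a draw from $w$ in stage $t$. For every $\rho$,
$$\sum_sr_s\le\sum_{(i,v')\in Z_t,\ v'\text{ unexpanded}}\frac{2^t}i\mathbf 1\{\rho\in C_{v'}\}.$$
Each $v'$ in this sum has an available ancestor $v$, possibly itself. Therefore $(2^t/i)w(C_{v'})\le\omega(v)w(C_v)<\theta$. Averaging over $w$ and using (4), the slow parameters have $w$-mass at most $12\theta|Z_t|/b_{t+1}$. The probability of returning a slow parameter is thus at most
$$\frac1{10}+\sum_{t<T}\frac{12\theta\,\mathbb E|Z_t|}{b_{t+1}}\le\frac1{10}+\frac{48T\theta KF}B<\frac15.\qquad∎$$

**Success of Algorithm 1 at feasible levels.**

**Lemma 4.7.** *If some $\rho^*$ has $R_{\delta/4}(\rho^*)\le B/(1+\eta)$, then $\mathrm{Propose}(B,F)$ returns $\bot$ with probability at most $1/5$.*

*Proof.* Let $Y=\ell(\rho^*,\cdot)$ and $\tau=\min\{H,t_{\delta/4}(Y)\}$. Then $\sum_{s\le\tau}p_s\le B-2b$, and $p_s<\delta/4$ for $\tau<s\le H$. This time, define $G=\sum_{s\le\tau}\hat p_s$ and $r=\sum_{s\le\tau}r_s$.

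Suppose the run is upper-representative. If $s>\tau$ and $\hat p_s\ge7\delta/24$, then (2) gives
$$\hat p_s\le\tfrac{17}{64}\delta+\lambda_s\le\tfrac{51}{56}\hat p_s+\lambda_s,$$
so $\hat p_s\le12\lambda_s$. Therefore $\Lambda(\rho^*)\le G+b/25$.

We claim that $G+r\le B-2b+2(t+1)\xi$ throughout stage $t$, provided $\rho^*\in Q_t$. The sum is constant within a stage. For $t=0$, the claim follows from Condition 1 with $a=a_0$ and from (3). If $\rho^*\in Q_{t+1}$, then $G\ge B-b_{t+1}-b/25$ at the end of stage $t$, so the inductive hypothesis gives $r\le b_t$. The thinning then increases $r$ by at most $a_tb_t+\xi=2\xi$. This proves the claim.

Consequently, $\Lambda(\rho^*)\le B-2b+b/50+b/25<B-b_T$ during every stage $t$ with $\rho^*\in Q_t$. If the algorithm returns $\bot$, then $\rho^*\notin Q_T$, so $\rho^*\in Q_t\setminus Q_{t+1}$ for some $t$. Scores never decrease. Thus $\rho^*$ was active throughout that stage, and the stage made all $N$ expansions.

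We now bound the probability of this last event, without conditioning on representativeness. The total weight of the nodes containing $\rho^*$ that are expanded in stage $t$ is at most $\sum_{i\in A_t}(2^t/i)\min\{Y(j_i),H\}$. Its expectation is at most
$$\ln(eM)\,(B+H\delta/4)\le2B\ln(eM).$$
Each expansion made while $\rho^*$ is active adds at least $\theta$ to this total in conditional expectation. The expected number of such expansions in stage $t$ is therefore at most $2B\ln(eM)/\theta\le N/(10T)$. By Markov's inequality and a union bound, some stage has $N$ of them with probability at most $1/10$. Lemma 4.5 contributes another $1/10$. ∎

**Optimality of the overhead.** The factor $d/\epsilon^2$ must multiply $\Phi$, even when $\Phi$ is much larger than $OPT/\delta$. The proof is in Appendix C.

**Theorem 4.8.** *For all integers $d\ge1$ and $\kappa\ge2$, and all $\epsilon\le1/40$ and $\delta\le1/4$, there is a family of $(d,\kappa)$-regular problems with $OPT\le3$ and $\Phi\le3\kappa+2$ such that the following holds. If a procedure achieves (1) within $n$ expansions with probability at least $9/10$ on every member, then $n=\Omega(d\kappa/\epsilon^2)$.*

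## 5 Comparison to prior research

**Enumerating pieces and sampling parameters.** A single example separates Algorithm 2 from both approaches.

**Theorem 5.1.** *For every integer $L\ge3$ and $\delta\le1/2$, there is a $(1,3)$-regular problem on $[0,1)$ with $OPT=L$ on which Algorithm 2 makes $\tilde O(L/(\epsilon^2\delta))$ expansions with probability at least $1-\zeta$. Determining the loss functions at any cap of at least $L$ takes $\Omega(2^L)$ expansions. Uniform sampling needs $\Omega(2^L)$ parameters to include one satisfying (1) with constant probability.*

*Proof.* Let $I$ be a dyadic interval of length $2^{1-L}$. There are two equally likely instances. The first tree bisects every cell until depth $L$, where all parameters halt. The root of the second tree separates $I$ from its complement, and there are no further splits. In that tree, parameters in $I$ halt at depth $L$, and the others never halt.

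Only parameters in $I$ satisfy (1), which proves the sampling claim. Determining the capped loss on the first instance requires expanding every node of depth less than $L$, since parameters might halt at any of them.

At level $B$, take the nodes of depth less than $2B$ in the second tree, and those of depth less than $2B$ on the path of $I$ in the first. Parameters outside $I$ have $\ell_X\ge2B$ with probability at least $1/2$. Slow parameters in $I$ always have $\ell_X\ge B$. This is a certificate of cost at most $9B$, so $\Phi=O(L)$ and Theorem 4.1 applies. ∎

On this problem, the algorithm of Balcan et al. (2020a) calls its partition routine at a cap of at least $4L/\delta$, so it incurs the exponential cost. Output-sensitive enumeration of the execution trees incurs it as well.

**Few pieces on average.** Suppose the expected number of nodes at each depth up to $4\,OPT/\delta$ is at most $\kappa$. The nodes of depth less than $\lceil3B/\delta\rceil$ form a $B$-certificate, so $\Phi=O(\kappa\,OPT/\delta^2)$. Algorithm 2 then makes $\tilde O(d\kappa\,OPT/(\epsilon^2\delta^2))$ expansions.

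**Finite parameter spaces.** A problem with $n\ge2$ parameters is $(1,n)$-regular, and Lemma C.1 gives $\Phi\le5n\,OPT/\delta$. Theorem 4.1 gives $\tilde O(n\,OPT/(\epsilon^2\delta))$, the worst-case rate of Kleinberg et al. (2017) and Weisz et al. (2018) for their closely related objectives. The gap-dependent bounds of Kleinberg et al. (2019) and Weisz et al. (2019) can be smaller on finite problems with large gaps. Those bounds charge for each configuration separately, so they do not apply to the optimum of an infinite space.

## 6 Conclusion

The certificate cost governs the solver time needed to configure an algorithm from its execution trees. It gives lower bounds for each problem, and one algorithm attains it, up to the cost of examining a single parameter and an overhead of $\tilde\Theta(d/\epsilon^2)$. Two questions remain. Our lower bounds do not cover learners that reason about a solver's code without running it. Also, our games can have size exponential in $d$, and it would be useful to identify solvers for which they admit efficient separation oracles.

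## A Review of concentration bounds

We use three standard facts. In the last two, $x$ denotes the frequency of an event of probability $p$ in $m$ independent draws.

- **Hoeffding.** A sum of $n$ independent uniform signs exceeds $\sqrt{2nz}$ in absolute value with probability at most $2e^{-z}$.
- **Bernstein.** $\Pr[x>p+\sqrt{2pz/m}+2z/(3m)]\le e^{-z}$.
- **Relative deviations** (Anthony and Shawe-Taylor, 1993). Suppose a family of events induces at most $S$ patterns on any $2m$ points. With probability at least $1-4Se^{-z}$, every event in the family satisfies $x\ge p-2\sqrt{pz/m}$.

## B Additional proofs about Algorithms 1 and 2

*Proof of Lemma 4.5.* Let $N'=TN+100FM^2$ and $S=(\Delta N')^d$. The quantities $H$, $T$, and $N'$ are bounded by a fixed polynomial in $D$, $F$, and $1/\epsilon$. For sufficiently large $c_0$, therefore,
$$H(2T+4e)Se^{-D/2}\le1/20.\tag{5}$$

*Thinnings.* Condition on the sampled trees and on the history before the thinning after stage $t$. The change in $r_s$ is $2^t/m_s$ times a sum of $|J_s|$ independent signs. Except with probability $2e^{-D}$, its absolute value is at most
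$$\frac{2^t}{m_s}\sqrt{2|J_s|D}=\sqrt{2r_s2^tu_s}\le ar_s+\frac{2^tu_s}a\qquad\text{for all }a>0.$$

Since $\mathbb E|X_j|<F$, with probability at least $0.99$ we have $\sum_i|X_{j_i}|\le100FM$. For $Y=\ell_X(\rho,\cdot)$, the set $J_s$ is determined by the membership of $\rho$ in the cells of the children of certificate nodes and expanded nodes. By regularity, it then takes at most $S$ values as $\rho$ varies. Apart from the preceding $0.01$, Condition 2 therefore fails for some $\rho$ with probability at most $2HTSe^{-D}$.

*Initial lower bounds.* Let $X'_j=X_j$ if $|X_j|\le FM$, and let $X'_j=\emptyset$ otherwise. By Markov's inequality,
$$p'_s:=\Pr[\ell_{X'}(\rho,j)\ge s]\ge p_s-1/M.$$
As $\rho$ varies, the events $\{\ell_{X'}(\rho,j)\ge s\}$ induce at most $S$ patterns on any $2m_s$ instances. Apply the relative deviation bound with $z=D-1$, and use $\ell_X\ge\ell_{X'}$. Except with probability $4eHSe^{-D}$, for all $\rho$, $s$, and $a\in(0,1]$,
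$$x_s\ge p'_s-2\sqrt{p'_s(D-1)/m_s}\ge(1-a)p'_s-\frac{D-1}{am_s}\ge(1-a)p_s-\frac{u_s}a.$$
Together with (5), this proves the first statement.

*Initial upper bounds.* Fix $\rho$ and let $Y=\ell(\rho,\cdot)$. Bernstein's inequality with $z=D/2$ gives
$$x_s\le p_s+\sqrt{p_su_s}+u_s/3\le(1+a)p_s+u_s/a$$
for all $s$ and $a\in(0,1]$, except with probability $He^{-D/2}$. Condition 2 fails for this one parameter with probability at most $2HTe^{-D}$. Now (5) proves the second statement. ∎

*Proof of Lemma 4.3.* Let $B'=(1+\epsilon/2)B$. Run $\rho$ in lockstep on $n$ instances, and let $f_s$ be the fraction with loss at least $s$. For $s=1,2,\dots$, accept if $f_s<5\delta/6$. Otherwise, reject if $f_1+\dots+f_s>(1+\eta/2)B'$. Otherwise, expand the nodes of $\rho$ at depth $s$ and continue. The test decides by depth $H'=\lceil3B'/\delta\rceil$ and makes at most $2nB'$ expansions.

Let $p_s=\Pr[\ell(\rho,j)\ge s]$. For $n$ of the stated order, Chernoff bounds give $|f_s-p_s|\le(\eta/4)\max\{p_s,\delta\}$ for all $s\le H'$, except with probability $e^{-\nu}$.

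On this event, $f_s\ge5\delta/6$ implies $p_s\ge2\delta/3$ and $f_s\le(1+\eta/2)p_s$. So the test never rejects when $R_{2\delta/3}(\rho)\le B'$.

If instead $R_\delta(\rho)>(1+\eta)B'$, consider the depths $s\le H'$ with $p_s\ge\delta$. They form an initial segment, and each has $f_s\ge(1-\eta/4)p_s\ge5\delta/6$. These frequencies sum to more than $(1-\eta/4)(1+\eta)B'\ge(1+\eta/2)B'$, so the test rejects. ∎

## C Proofs of the lower bounds

**Lemma C.1.** *For every $B$-slow $\rho$, there is an $X$ of cost at most $4B/\delta$ with $R_{\delta/3}(\ell_X(\rho,\cdot))\ge B$.*

*Proof.* Let $p_s=\Pr[\ell(\rho,j)\ge s]$, and let $\tau$ be minimal with $\sum_{s\le\tau}p_s\ge B$. Since $R_{\delta/3}(\rho)>B$, we have $p_s\ge\delta/3$ for $s\le\tau$. Take the nodes of depth less than $\tau$ on the path of $\rho$. Then $\ell_X=\min\{\ell,\tau\}$ at $\rho$, which gives the required bound. The expected number of these nodes is $\sum_{s<\tau}p_s<B$, and their depths are at most $\tau-1<3B/\delta$. The cost is at most $B(1+3/\delta)$. ∎

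**Lemma C.2.** *Let $B\ge1$, and suppose a procedure has expected cost at most $E<\infty$ on the problem restricted to $\mathcal P'$. There is an $X$ of cost at most $20E$ with the following property. If $\rho\in\mathcal P'$ and $R_{\delta/3}(\ell_X(\rho,\cdot))<B$, then some relocation on $\mathcal P'$ changes only $\rho$, has $R_{\delta/3}(\rho)<B$, and changes the procedure's output distribution by at most $1/10$ in total variation.*

*Proof.* For $j$ in the support of $\Gamma$, let $\Gamma(j)z(j,v)$ be the expected number of expansions of $v$, summed over all drawn copies of $j$. Then $\mathbb E_j\sum_vz(j,v)\le E$. Moreover, $z$ is nonincreasing down each tree, since a parent is expanded before its child. Hence
$$X_j=\{v:z(j,v)\ge(1+|v|/B)/20\}$$
is a prefix, and $X$ has cost at most $20E$.

Let $Y=\ell_X(\rho,\cdot)$ satisfy $R_{\delta/3}(Y)<B$, and let $\tau=t_{\delta/3}(Y)<\infty$. Whenever $Y(j)\le\tau$ and $Y(j)<\ell(\rho,j)$, let $\rho$ halt at the node $v_j$ of depth $Y(j)$ on its path. This node is not in $X_j$. The new loss $Y'$ satisfies $\min\{Y',\tau+1\}=\min\{Y,\tau+1\}$, so $R_{\delta/3}(Y')=R_{\delta/3}(Y)<B$.

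Couple the executions on the two problems by using the same instances and random bits. They agree until some $v_j$ is expanded. The probability that this happens is at most
$$\sum_{j\text{ modified}}\Gamma(j)z(j,v_j)\le\frac1{20}\Big(1+\frac{\mathbb E\min\{Y,\tau\}}B\Big)\le\frac1{10}.\qquad∎$$

*Proof of Theorem 3.4.* For Part 1, assume the expected cost is finite, and apply Lemma C.2 with $\mathcal P'=\mathcal P$. Suppose $X$ fails the certificate condition for a slow $\rho$. Then on some relocation, $\rho$ has $R_{\delta/3}(\rho)<B$ and is discarded with probability at least $1/2-1/10>1/3$. This is a contradiction, so $X$ is a $B$-certificate.

For Part 2, take a procedure as in Definition 3.3 whose expected cost on $\mathcal N$ is at most $E$, where $0<E<\infty$. Abort it if it would exceed $10E$ expansions. By Markov's inequality, it still succeeds with probability at least $0.8$ on each member of $\mathcal N$.

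Fix $1\le B\le(1+\epsilon/4)OPT$, and let $\mathcal P'$ be the set of $B$-slow parameters. If this set is empty, then $\Phi(B)=0$. Otherwise, Lemma C.2 applied to the truncated procedure gives an $X$ of cost at most $200E$.

Suppose $X$ fails the certificate condition for $\rho\in\mathcal P'$. The corresponding relocation belongs to $\mathcal N$, and $\rho$ is its only $(\epsilon/2,2\delta/3)$-optimal parameter. So on the restricted but otherwise unmodified problem, the procedure outputs $\rho$ with probability at least $0.7$. At most one parameter can have this property. Adding its prefixes from Lemma C.1 gives a certificate of cost at most
$$200E+4B/\delta\le200E+5\,OPT/\delta.$$
Taking the supremum over $B$ and the infimum over $E$ completes the proof. ∎

*Proof of Theorem 4.8.* We apply the bandit argument of Auer et al. (2002) to each coordinate. Let $\mathcal P=[\kappa]^d$ and $\gamma=10\epsilon\le1/4$. The problems are indexed by $\sigma\in[\kappa]^d$.

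An instance consists of a uniform type $i\in[d]$ and independent bits $y_1,\dots,y_\kappa$. The bit $y_{\sigma_i}$ has mean $1/2-\gamma$, and the others are fair. The root has children with cells $\{\rho:\rho_i=c\}$ for $c\in[\kappa]$. Child $c$ halts if $y_c=0$ and takes exactly one further step if $y_c=1$. Thus $\ell=2+y_{\rho_i}$.

Regularity holds because $|\mathcal P|=\kappa^d$. The root and its children form a certificate at every level, so $\Phi\le3\kappa+2$. Let $f(\rho)$ be the fraction of coordinates on which $\rho$ agrees with $\sigma$. Then
$$R_\delta(\rho)=R_{\delta/4}(\rho)=5/2-\gamma f(\rho),$$
so (1) forces $f(\hat\rho)\ge3/4$.

Choose $\sigma$ uniformly, and stop the procedure with an arbitrary output if it would exceed $n$ expansions. Then $\mathbb Ef(\hat\rho)\ge0.675$. Let $n_i$ count its depth-two expansions on instances of type $i$. At most $d/20$ types have $n_i>20n/d$. Hence some $i$ satisfies
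$$\Pr[\hat\rho_i=\sigma_i\text{ and }n_i\le20n/d]\ge5/8.$$

Fix this $i$, abort without output if $n_i$ would exceed $20n/d$, and condition on the other coordinates of $\sigma$. Let $P_c$ be the law of the transcript when $\sigma_i=c$, and let $P_0$ be its law when all type-$i$ bits are fair. Let $n_{i,c}$ count the expansions of child $c$ on type-$i$ instances. The chain rule gives
$$\mathrm{KL}(P_0\|P_c)=-\tfrac12\ln(1-4\gamma^2)\,\mathbb E_0n_{i,c}\le4\gamma^2\,\mathbb E_0n_{i,c}.$$
By Pinsker's and Jensen's inequalities,
$$\frac1\kappa\sum_cP_c[\hat\rho_i=c]\le\frac1\kappa+\sqrt{\frac{40\gamma^2n}{d\kappa}}.$$
Averaged over the other coordinates, the left side is at least $5/8$. Since $1/\kappa\le1/2$, we obtain $n\ge d\kappa/(2560\gamma^2)$. ∎

## D Additional information about related research

Execution trees were used for parameter tuning by Balcan et al. (2018, 2020b, 2024), who traverse them in full. Balcan et al. (2020c) exploit the fact that one run reveals the loss on a whole cell. They obtain online regret bounds for bounded losses under a dispersion assumption, which we do not need.

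The closest precedent for our benchmark is the work of Kleinberg et al. (2019). They compare their procedure with one that verifies the suboptimality of each of finitely many configurations separately. They also build lower confidence bounds from empirical tail probabilities, as our score does. Our certificates share runs among parameters, so the learner must additionally discover which runs are worth sharing.

Competing with the cheapest proof is the theme of the priced-information model of Charikar et al. (2002). Cicalese and Laber (2008) use linear programs to choose queries in that model, and Megow and Schlöter (2022) use covering techniques to select a cheapest set under uncertainty. The structure we use in addition is that every unseen node is dominated by an open ancestor. Finally, dropping samples at random and reweighting the survivors is the classical "Russian roulette" device of Monte Carlo simulation.
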